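\documentclass[preprint,12pt,a4paper]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\wt}[1]{\lVert #1\rVert}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\begin{frontmatter}

\title{Invariant Possibility Measures for $\omega$-Regular Properties of Finite Possibilistic Kripke Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To verify systems with possibilistic uncertainty, Li, Li and Ma interpret possibilistic computation tree logic (PoCTL) by a possibility measure on infinite paths. In contrast to the probabilistic case, this measure is not determined by its values on cylinder sets. We ask which other measures could be used. For finite structures and $\omega$-regular events, we find all those that are countably maxitive, have the Markov property, and are invariant under lumping of states and sampling of time. They correspond bijectively to explicitly described functions of three parameters of a path. Under these assumptions, classical Kripke structures admit exactly two Boolean path quantifiers, ``for some path'' and ``with positive probability'', and exactly ten possibilistic semantics commute with all increasing bijections of $[0,1]$. Next, we characterize the semantics of this class under which PoCTL contains CTL, and those under which it expresses repeated reachability. In particular, PoCTL does not express repeated reachability under the original measure, which corrects two earlier statements. Finally, we give a model-checking method and illustrate it by an example.
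\end{abstract}

\end{frontmatter}

\section{Introduction}

Model checking decides whether the behaviors of a finite system satisfy a temporal specification. The system is described by its single steps, whereas the specification concerns infinite paths. When the steps are uncertain, one therefore needs a rule that extends uncertainty from steps to sets of paths.

For probabilistic systems there is only one such rule. A Markov chain fixes the probabilities of the cylinder sets, and these have a unique countably additive extension \cite{BK}.

For possibilistic systems, Li and Li \cite{LL} give each path the least possibility of its transitions, and each set the supremum over its paths. The resulting measure $Po$ is the basis of the logic PoCTL \cite{XLL}, whose expressiveness and model checking were studied by Li, Li and Ma \cite{LLM}. The same rule is used in later work on generalized structures \cite{LM} and on satisfiability and axiomatization \cite{Li25}. Remark 2 of \cite{LLM} points out that $Po$ is specified on single paths, and that the probabilistic construction from cylinders does not carry over. Indeed, many possibility measures have the same cylinder values. Janssen, de Cooman and Kerre studied the existence of extensions in the style of Daniell and Kolmogorov \cite{JCK1}, and the coherence of possibilistic Markov models \cite{JCK2}.

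Two problems arise. The first is to determine how much choice there is. We require three properties whose analogues hold for Markov chains: countable maxitivity, the Markov property, and invariance under abstraction. Here abstraction means merging bisimilar states and observing the system only at every $k$-th step. For finite structures and $\omega$-regular events, Theorem \ref{th:main} lists all the semantics with these properties, which we call admissible. Each is determined by its values on structures with at most three states. On classical Kripke structures, the only two-valued admissible semantics are nonemptiness and positive probability (Theorem \ref{th:two}). Thus qualitative probability is forced as the sole alternative to nondeterminism, by axioms that mention neither additivity nor topology. With weights in $[0,1]$, exactly ten admissible semantics use only the order of the weights (Theorem \ref{th:ten}).

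The second problem is to determine what the choice means for PoCTL. It is shown in \cite{LLM} that PoCTL contains CTL, as one expects of a nondeterministic logic. It is also stated there that PoCTL expresses repeated reachability, as probabilistic CTL does. The latter statement fails for $Po$. We characterize the admissible semantics having either property (Theorems \ref{th:ctl} and \ref{th:rr}). For the bound ``$>0$'', none has both.

The closest earlier results concern fairness. Staiger \cite{St} related rich words, Baire category and measure for $\omega$-regular languages. Varacca and V\"olzer \cite{VV06,VV12} identified fairness with topological largeness, and showed that it agrees with probability one for $\omega$-regular properties of finite systems. These results show that certain given notions coincide, while Theorem \ref{th:two} shows that our axioms allow no further one. Testing fairness notions against robustness criteria goes back to Apt, Francez and Katz \cite{AFK}; see \cite{GH} for a survey. We are not aware of an earlier classification of the present kind, even without weights. We borrow rich words from \cite{St}, and our inexpressibility proofs adapt the method of Emerson and Halpern \cite{EH}.

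Section 2 contains the definitions and axioms. The classification is proved in Section 3. Section 4 treats the expressiveness of PoCTL, and Section 5 its model checking. An example is worked out in Section 6, and Section 7 concludes.

\section{Preliminaries}

Fix a \emph{scale} $\Lambda$ with $\{0,1\}\subseteq\Lambda\subseteq[0,1]$. We write $\vee$ and $\wedge$ for supremum and infimum in $[0,1]$, so that $\bigvee\emptyset=0$ and $\bigwedge\emptyset=1$.

\begin{definition}\cite{LL}
A finite possibilistic Kripke structure, or briefly a \emph{structure}, is a pair $M=(S,P)$, where $S$ is a finite nonempty set and $P:S\times S\to\Lambda$ satisfies $\bigvee_tP(s,t)=1$ for all $s$.
\end{definition}

We omit the initial distribution, since events are always evaluated at a given state. A labeling by atomic propositions is added when formulae are interpreted.

A \emph{transition} is a pair $(s,t)$ of positive \emph{weight} $P(s,t)$. Paths follow transitions and are infinite unless called finite. The set of paths from $s$ is $Paths(s)$. The weight $\wt{\pi}$ of a finite or infinite path is the least weight of its transitions. For $z\in(0,1]$, a \emph{$z$-path} is a path of weight at least $z$, and $TS_z(M)$ is the graph of the transitions of weight at least $z$. A \emph{bottom component} of a graph is a strongly connected component that no edge leaves. The max-min power $P^k(s,t)$ is the greatest weight of a $k$-step path from $s$ to $t$. The measure of \cite{LL,LLM} is
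\[
Po(E)=\bigvee\{\wt{\pi}\mid\pi\in E\},\qquad E\subseteq Paths(s).
\]

``Regular'' always means $\omega$-regular. We use McNaughton's theorem \cite{McN}: every regular set is recognized by a deterministic finite automaton whose acceptance depends only on the set of states visited infinitely often.

\begin{definition}\cite{XLL,LLM}
The state and path formulae of PoCTL are
\begin{align*}
\Phi&::=true\mid a\mid\Phi_1\wedge\Phi_2\mid\neg\Phi\mid Po_J(\varphi),\\
\varphi&::=\bigcirc\Phi\mid\Phi_1\sqcup\Phi_2\mid\Phi_1\sqcup^{\le n}\Phi_2\mid\square\Phi,
\end{align*}
where $J\subseteq[0,1]$ is an interval with rational endpoints. The path operators are next, until, bounded until and always, and $\lozenge\Phi=true\sqcup\Phi$. We have $s\models Po_J(\varphi)$ iff the measure $Po(s\models\varphi)$ of the set of paths from $s$ satisfying $\varphi$ lies in $J$.
\end{definition}

The operator $\square$ is used throughout \cite{LLM}; we include it in the grammar, as in \cite{Li25}.

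\begin{definition}
An \emph{abstraction} from $M=(S,P)$ to $M'=(S',P')$ is a pair $(h,k)$, where $h:S\to S'$ is onto, $k\ge1$, and
\[
P'(h(s),t')=\bigvee\{P^k(s,t)\mid h(t)=t'\}\qquad(s\in S,\ t'\in S').
\]
It induces the map $H(s_0s_1s_2\cdots)=h(s_0)h(s_k)h(s_{2k})\cdots$ on paths. It is a \emph{lumping} if $k=1$, and a \emph{sampling} if $h$ is the identity.
\end{definition}

Lumpings are the quotient maps of fuzzy bisimulations \cite{CCK}. Every abstraction is a sampling followed by a lumping.

\begin{definition}
An \emph{admissible semantics} $\mu$ assigns to every structure $M$ and state $s$ a function $\mu^M_s$ from the regular subsets of $Paths(s)$ to $[0,1]$, such that the following hold.
\begin{itemize}
\item[(S1)] $\mu^M_s(\emptyset)=0$, $\mu^M_s(Paths(s))=1$, and $\mu^M_s(\bigcup_iE_i)=\bigvee_i\mu^M_s(E_i)$ for every countable family of regular sets whose union is regular.
\item[(S2)] $\mu^M_s(sE)=P(s,t)\wedge\mu^M_t(E)$ for every transition $(s,t)$ and every regular $E\subseteq Paths(t)$.
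\item[(S3)] $\mu^{M'}_{h(s)}(E)=\mu^M_s(Paths(s)\cap H^{-1}E)$ for every abstraction from $M$ to $M'$ and every regular $E\subseteq Paths(h(s))$.
\end{itemize}
\end{definition}

\begin{remark}\label{re:cyl}
By (S1) and (S2), the cylinder of a finite path $\rho$ has value $\wt{\rho}$. Hence all admissible semantics agree with $Po$ on next, until and bounded until events. They can differ on $\square$. For instance, let $s$ have a self-loop and a transition to an absorbing state, both of weight $1$. Then the value of the path $s^\omega$ has no influence on the value of any cylinder.
\end{remark}

\section{The classification of admissible semantics}

We first introduce the three parameters of a path on which its value may depend, apart from its weight. A finite path \emph{recurs} in $\pi$ if it occurs infinitely often as a factor of $\pi$.

\begin{definition}
Let $z\in(0,1]$. A path $\pi$ is \emph{$z$-rich} if there is a state $t$, called a \emph{witness}, such that every finite $z$-path from $t$ recurs in $\pi$. The \emph{type} of $\pi$ is $\tau(\pi)=(x,y,w)$, where
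\begin{itemize}
\item $x$ is the least weight of a transition that recurs in $\pi$;
\item $y$ is the greatest $z$ such that $\pi$ is not $z$-rich, and $y=0$ if there is none;
\item $w$ is the greatest $z$ such that $\pi$ contains arbitrarily long finite $z$-paths.
\end{itemize}
\end{definition}

A $z$-rich path is $z'$-rich for all $z'\ge z$, and richness depends only on which weights of $M$ are at least $z$. So $x,y,w$ exist and are weights of $M$ or $0$, and $\pi$ is $z$-rich iff $z>y$. A $1$-rich path has $w=1$. Therefore all types belong to
\[
T=\{(x,y,w)\in\Lambda^3\mid 0<x\le w,\text{ and }y=1\text{ or }w=1\}.
\]
We write $(x,y,w)\preceq(x',y',w')$ if $x\le x'$, $y\ge y'$ and $w\le w'$. A type is \emph{fair} if $y<x$, and \emph{unfair} otherwise. Informally, on a fair path the behavior that is avoided forever is less plausible than every step that is repeated forever.

\begin{definition}
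A \emph{profile} is a function $f:T\to[0,1]$ such that
\begin{itemize}
\item[(P1)] $f(1,0,1)=1$ and $f(x,y,w)\le x$;
\item[(P2)] $\tau\preceq\tau'$ implies $f(\tau)\le f(\tau')$;
\item[(P3)] $f(x,y,1)=f(x,z,1)\vee f(z,y,1)$ whenever $y<z<x$ in $\Lambda$.
\end{itemize}
For a path $\pi$ and a set $E\subseteq Paths(s)$, put
\[
Po_f(\pi)=\wt{\pi}\wedge f(\tau(\pi)),\qquad Po_f(E)=\bigvee_{\pi\in E}Po_f(\pi).
\]
\end{definition}

The profile $f(x,y,w)=x$ gives $Po$.

\begin{theorem}\label{th:main}
Let $\Lambda$ be any scale.

(1) For every profile $f$, $Po_f$ is an admissible semantics. It even satisfies (S1)--(S3) for arbitrary sets of paths and arbitrary unions.

(2) Every admissible semantics is the restriction of $Po_f$ to the regular events, for exactly one profile $f$.
\end{theorem}

\subsection{Every profile defines an admissible semantics}

We begin with two observations. First, from every state there is a $z$-rich $z$-path: move to a bottom component of $TS_z(M)$ and traverse each of its finite paths infinitely often. Conversely, every state reachable in $TS_z(M)$ from a witness is again a witness. So in a $z$-rich path all finite paths of some bottom component of $TS_z(M)$ recur.

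Second, let $W\subseteq\Lambda$ be finite, let $y<x$ belong to $W$, and write $z^-$ for the predecessor of $z$ in $W$. Repeated use of (P3) gives
\begin{equation}\label{eq:split}
f(x,y,1)=f(z,z^-,1)\quad\text{for some }z\in W\text{ with }y<z\le x.
\end{equation}
For $0<y<1$ we also have $1=f(1,y,1)\vee f(y,0,1)$ and $f(y,0,1)<1$. Hence
\begin{equation}\label{eq:one}
f(1,y,1)=1\quad\text{for all }y<1.
\end{equation}

Now fix an abstraction $(h,k)$ from $M$ to $M'$. By definition, each transition from $h(s)$ is the image of a $k$-step path from $s$ of the same weight. Thus any path from $h(s)$ can be lifted step by step to a path from $s$. We call the result an \emph{exact lift}.

\begin{lemma}\label{le:forward}
For every path $\pi$ of $M$, $\wt{\pi}\le\wt{H\pi}$ and $\tau(\pi)\preceq\tau(H\pi)$.
\end{lemma}

\begin{proof}
The image of a $k$-step segment weighs at least as much as the segment. This settles the weight and the coordinates $x,w$. It remains to show that $H\pi$ is $z$-rich if $\pi$ is.

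Suppose that every state $t$ starts a finite $z$-path $\rho_t$ which occurs in $\pi$ only finitely often at positions divisible by $k$. Build a finite $z$-path $\rho$ from a witness of $\pi$ as follows. For $r=0,\dots,k-1$ in turn, extend the current path until its length is congruent to $r$ modulo $k$, and append $\rho_t$, where $t$ is the state reached. Every occurrence of $\rho$ in $\pi$ contains some $\rho_t$ at a position divisible by $k$. Since $\rho$ recurs, this is a contradiction.

So for some $t$, all finite $z$-paths from $t$ occur infinitely often at positions divisible by $k$. By exact lifting, $h(t)$ is a witness for $H\pi$.
\end{proof}

\begin{lemma}\label{le:lift}
Let $\pi'$ be a $z$-rich path from $h(s)$. Then $\pi'=H\pi$ for a $z$-rich path $\pi$ from $s$ in which the segment above a transition of weight $p$ has weight at least $p\wedge z$.
\end{lemma}

\begin{proof}
For each $v\in S$ fix a $z$-rich $z$-path $\sigma_v$ from $v$, and let $\sigma_v^n$ be its prefix with $nk$ steps. Let $t'$ be a witness for $\pi'$.

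For every $n$ there is a finite $z$-path $\rho_n$ from $t'$ that lifts, from each $u\in h^{-1}(t')$, to a $z$-path containing some $\sigma_v^n$. To construct it, treat the states $u$ one after another: lift the current path exactly from $u$, let $v$ be the state reached, and append the image of $\sigma_v^n$. Later extensions preserve the property for the states already treated.

Choose successive disjoint occurrences of $\rho_1,\rho_2,\dots$ in $\pi'$. Lift $\pi'$ from left to right, using the lifts just described on these occurrences and exact lifts elsewhere. Some $v$ is used for infinitely many $n$. Then every prefix of $\sigma_v$ recurs in the lift, which is therefore $z$-rich.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(1)]
By definition $Po_f$ turns unions into suprema. A $1$-rich $1$-path has value $1$ by (\ref{eq:one}), so (S1) holds. Types do not depend on finite prefixes, so (S2) holds.

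By Lemma \ref{le:forward}, $Po_f(\pi)\le Po_f(H\pi)$. For (S3) it remains to lift a given $\pi'\in Paths(h(s))$ to some $\pi\in Paths(s)$ with $Po_f(\pi)\ge Po_f(\pi')$. Let $\tau(\pi')=(x,y,w)$. If $y=1$, an exact lift has the same weight and a type $\succeq(x,1,w)$, as required.

Let $y<1$, and let $W$ consist of $0$ and the weights of $M$. These include the weights of $M'$. If $y\ge x$, let $z$ be the successor of $y$ in $W$. If $y<x$, choose $z$ by (\ref{eq:split}). In both cases $z>y$ and
\[
f(x,y,1)=f(x\wedge z,z^-,1)\le z.
\]
Lemma \ref{le:lift} gives a lift with $\wt{\pi}\ge\wt{\pi'}\wedge z$ and $\tau(\pi)\succeq(x\wedge z,z^-,1)$. Hence $Po_f(\pi)\ge\wt{\pi'}\wedge z\wedge f(x,y,1)=Po_f(\pi')$.
\end{proof}

\subsection{Every admissible semantics is defined by a profile}

Fix an admissible semantics $\mu$. We transfer it to infinite words, decompose regular sets into loops, and compare loops by means of finite-state coders.

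An \emph{alphabet} is a finite set $A$ whose letters have weights $\wt{a}\in\Lambda\setminus\{0\}$, at least one of them equal to $1$. The weight of a word is the least weight of its letters; in this way $A^k$ is also an alphabet. Let $M_A$ be the structure on $A$ with $P(a,b)=\wt{b}$. A word $\xi\in A^\omega$ is a path of $M_A$, so it has a type. It is $z$-rich iff all finite words of weight at least $z$ recur in it. For regular $E\subseteq A^\omega$, put
\[
\nu_A(E)=\mu^{M_A}_a(aE)=\bigvee_{b\in A}\bigl(\wt{b}\wedge\mu^{M_A}_b(E\cap bA^\omega)\bigr).
\]
This does not depend on $a$. By (S1) and (S2), $\nu_A$ is countably maxitive, $\nu_A(A^\omega)=1$, and $\nu_A(uE)=\wt{u}\wedge\nu_A(E)$.

An \emph{$A$-automaton} is a finite set $Q$ with a total map $(q,a)\mapsto q\cdot a$ from $Q\times A$ to $Q$. It defines a structure $M_Q$ by $P(q,q')=\bigvee\{\wt{a}\mid q\cdot a=q'\}$. Every structure arises in this way. Indeed, take its transitions as letters, and let the letter $(s,t)$ send $s$ to $t$ and every other state to a successor of weight $1$.

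A \emph{coder} from $A$ to $B$, with block length $k$, is an $A^k$-automaton $R$ with an initial state and an output map $\lambda:R\times A^k\to B^k$ such that
\begin{equation}\label{eq:coder}
\wt{v}=\bigvee\{\wt{u}\mid\lambda(r,u)=v\}\qquad(r\in R,\ v\in B^k).
\end{equation}
In words, an output never weighs less than its input, and in each state every block $v$ is the output of some input of the same weight. Reading block by block, a coder defines a map $\Gamma:A^\omega\to B^\omega$.

\begin{lemma}\label{le:words}
(1) For every $A$-automaton $Q$ and regular $E\subseteq Paths(q)$,
\[
\mu^{M_Q}_q(E)=\nu_A(\{\xi\mid\text{the state sequence of the run on $\xi$ from $q$ is in }E\}).
\]

(2) For every coder and regular $E\subseteq B^\omega$, $\nu_B(E)=\nu_A(\Gamma^{-1}E)$.
\end{lemma}

\begin{proof}
(1) Give $Q\times A$ the transitions $(q,a)\to(q\cdot b,b)$ of weight $\wt{b}$. Its two projections are lumpings onto $M_Q$ and $M_A$. Apply (S3) to both.

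(2) Let $k=1$. Make $R\times B$ an $A$-automaton by $(r,b)\cdot a=(r\cdot a,\lambda(r,a))$. By (\ref{eq:coder}), the second projection is a lumping of $M_{R\times B}$ onto $M_B$. Now apply (S3) and (1).

For general $k$, it suffices to show that $\nu_{A^k}=\nu_A$ for every alphabet, when $(A^k)^\omega$ is identified with $A^\omega$. Let $Q=A^k$ be the $A$-automaton that stores the last $k$ letters. In $M_Q$ we have $P^k(u,v)=\wt{v}$, so $M_{A^k}$ is a sampling of $M_Q$. Again apply (S3) and (1).
\end{proof}

A simple case is the \emph{addition of letters}. If $\hat A\supseteq A$, let $\theta:\hat A\to A$ fix $A$ and send the new letters to a letter of weight $1$. This is both a one-state coder and a lumping of $M_{\hat A}$ onto $M_A$. By Lemmas \ref{le:words} and \ref{le:forward},
\begin{equation}\label{eq:add}
\nu_A(E)=\nu_{\hat A}(\theta^{-1}E),\qquad\tau(\xi)\preceq\tau(\theta\xi).
\end{equation}

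\begin{definition}
A \emph{loop} over $A$ is the set $C\subseteq Q\times A$ of transitions used by a nonempty closed run of some $A$-automaton $Q$. Its set of states is $Q_C$. A word \emph{stays in} $C$ from $q\in Q_C$ if its run uses only transitions of $C$; otherwise it \emph{leaves} $C$. The type of $C$ is $\tau(C)=(x,y,w)$, where $x$ is the least weight of a letter in $C$, $w$ is the greatest weight of a cycle in $C$, and
\[
y=\bigwedge_{q\in Q_C}\bigvee\{\wt{u}\mid u\text{ is a finite word leaving $C$ from }q\}.
\]
For $q\in Q_C$, let $K(C,q)$ be the regular set of infinite words that stay in $C$ from $q$ and use each transition of $C$ infinitely often.
\end{definition}

From some state of $C$ all words of weight greater than $y$ stay in $C$. So $y<1$ implies $w=1$, and $\tau(C)\in T$.

The set $K(C,q)$ is covered by countably many cylinders of weight $x$, whence $\nu_A(K(C,q))\le x$. Moreover, for $q,q'\in Q_C$ there is a word $u$ with $\wt{u}\ge x$ and $uK(C,q')\subseteq K(C,q)$. Therefore
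\[
\val(C)=\nu_A(K(C,q))
\]
does not depend on $q$, and $\val(C)\le x$.

\begin{lemma}\label{le:loops}
(1) Every $\xi\in K(C,q)$ has $\tau(\xi)\preceq\tau(C)$, with equality for some $\xi$.

(2) Every regular $E\subseteq A^\omega$ is a countable union of sets $uK(C,q)$. Consequently,
\[
\nu_A(E)\le\bigvee\{\val(C)\mid C\text{ is a loop over $A$ having the type of a word in }E\}.
\]
\end{lemma}

\begin{proof}
(1) Let $\tau(C)=(x,y,w)$. The first coordinates of $\tau(\xi)$ and $\tau(C)$ agree. A factor of $\xi$ of length at least $|Q|$ traverses a cycle of $C$, so its weight is at most $w$. If $y>0$, there is a single word $e$ with $\wt{e}\ge y$ that leaves $C$ from every state of $C$. To obtain it, treat the states in turn, appending a leaving word whenever the run from the current state has not yet left. The word $\xi$ avoids $e$, so it is not $y$-rich. This proves the inequality. Equality holds if the run on $\xi$ traverses every finite run of $C$ infinitely often.

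(2) Take a deterministic automaton for $E$ with initial state $q_0$. For $\xi\in E$, the transitions used infinitely often form a loop $C$. For a sufficiently long prefix $u$ of $\xi$, we have $\xi\in uK(C,q_0\cdot u)\subseteq E$. There are only countably many such sets. The inequality follows from (1).
\end{proof}

The next lemma is the main step. Its idea is that a source which avoids some behavior forever can be recoded so as to avoid other behavior of our choice.

\begin{lemma}\label{le:key}
If $C$ and $C'$ are loops, over any alphabets, and $\tau(C)\preceq\tau(C')$, then $\val(C)\le\val(C')$.
\end{lemma}

\begin{proof}
Let $C\subseteq Q\times A$ and $C'\subseteq Q'\times B$. Add a disjoint copy of $B$ to $A$. By (\ref{eq:add}) and Lemma \ref{le:loops}, $\val(C)$ is at most the supremum of $\val(D)$ over the loops $D$ over the enlarged alphabet with $\tau(D)\preceq\tau(C)$. So we may assume that \emph{every weight of a letter of $B$ is the weight of a letter of $A$}.

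Write $\tau(C)=(x,y,w)$ and fix $q_0\in Q_C$. Make $A\times B$ an alphabet by $\wt{(a,b)}=\wt{a}$. The projection onto $A$ is a coder, so
\[
E=K(C,q_0)\times B^\omega\quad\text{satisfies}\quad\nu_{A\times B}(E)=\val(C).
\]
For $(u,v)\in A^k\times B^k$, define the \emph{default output} to be $v$ if $\wt{v}\ge\wt{u}$, and a fixed word of weight $1$ in $B^k$ otherwise.

\medskip
\emph{Case 1: $y\ge x$.} We construct a coder that maps all of $E$ into some $K(C',p_0)$.

If $y<1$, let $Z$ be the set of states of $C'$ from which every word of weight greater than $y$ stays in $C'$. If $y=1$, let $Z$ be the set of states of a cycle in $C'$ of weight at least $w$. Since $\tau(C)\preceq\tau(C')$, such a nonempty $Z$ exists in both cases. For every $p\in Z$:
\begin{itemize}
\item[(a)] every word of weight greater than $y$ stays in $C'$ from $p$ and ends in $Z$;
\item[(b)] there are words of every length, of weight at least $w$, that stay in $C'$ from $p$ and end in $Z$. We call them \emph{idle words}.
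\end{itemize}
Choose $k>|Q|$ so large that each $p\in Z$ has a \emph{tour} of length $k$, that is, a word which stays in $C'$ from $p$, uses all transitions of $C'$, and ends in $Z$. A tour is obtained by following a closed run through all of $C'$ with an idle word. Its weight is at least $x$.

The coder has state set $Q\times Q'$. Call an input block $(u,v)$ \emph{special} in the state $(q,p)$ if $q\in Q_C$, $p\in Z$, $u$ stays in $C$ from $q$, and $\wt{u}\le y$. The output $v'$ is
\[
v'=\begin{cases}
\text{a tour from }p,&\text{if the block is special and }\wt{u}=x,\\
\text{an idle word of length $k$ from }p,&\text{if the block is special and }\wt{u}>x,\\
\text{the default output},&\text{if the block is not special.}
\end{cases}
\]
The next state is $(q\cdot u,p\cdot v')$.

We verify (\ref{eq:coder}). In the first and third cases, clearly $\wt{v'}\ge\wt{u}$. In the second, $u$ traverses a cycle of $C$, so $\wt{u}\le w\le\wt{v'}$. Given a state $(q,p)$ and $v\in B^k$, it remains to find $u$ with $\wt{u}=\wt{v}$ such that $(u,v)$ is not special. If $q\notin Q_C$ or $\wt{v}>y$, any $u$ of that weight will do. Otherwise take a shortest word of weight at least $y$ leaving $C$ from $q$. Its length is at most $|Q|<k$. Pad it to length $k$ with letters of weight $\wt{v}$ to obtain $u$.

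Start the coder in $(q_0,p_0)$ with $p_0\in Z$, and feed it a word of $E$. The first component of each input block stays in $C$. As long as $p\in Z$, each block is therefore special or has weight greater than $y$. By (a), (b) and induction, the output stays in $C'$ and is in $Z$ after every block. Infinitely many input blocks have weight $x\le y$, and each of them produces a tour. Thus $E\subseteq\Gamma^{-1}K(C',p_0)$, and Lemma \ref{le:words}(2) gives $\val(C)\le\val(C')$.

\medskip
\emph{Case 2: $y<x$.} Here $w=1$. All letters in $C'$ have weight at least $x$, and from some state $p$ of $C'$ every word of weight at least $x$ stays in $C'$. Since every state of $C'$ is reached from $p$ by such a word,
\[
C'=Q_{C'}\times\{b\in B\mid\wt{b}\ge x\}.
\]
By concatenating suitable words, one for each starting state, we get a word of weight at least $x$ that uses all of $C'$ from every state of $C'$. Hence every $x$-rich word over $B$ of weight at least $x$ belongs to $K(C',p)$.

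Let $\Gamma$ be the one-state coder of block length $1$ that always gives the default output. Each finite word over $B$ is the image of a word of the same weight. So $\Gamma$ maps the $x$-rich members of $E$ into $K(C',p)$. Every other member of $E$ lies in one of the regular sets
\[
E_e=\{\xi\in E\mid e\text{ does not recur in }\xi\},\qquad e\in(A\times B)^+,\ \wt{e}\ge x.
\]
A word of $E_e$ has a type $(x,y',w')$ with $y'\ge x>y$. This type is unfair and is $\preceq\tau(C')$. Lemma \ref{le:loops}(2) and Case 1, applied to loops over $A\times B$, give $\nu_{A\times B}(E_e)\le\val(C')$. So $E$ is covered by the countably many regular sets $E_e$ and $\Gamma^{-1}K(C',p)$, all of value at most $\val(C')$. Hence $\val(C)\le\val(C')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(2)]
For $\tau=(x,y,w)\in T$, take an alphabet with two letters of weights $x$ and $w$ and, if $y>0$, a third letter of weight $y$. In the one-state automaton, the first two letters form a loop $C_\tau$ of type $\tau$. Let $K_\tau$ be its set of words, and define
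\begin{equation}\label{eq:f}
f(\tau)=\val(C_\tau).
\end{equation}
By Lemma \ref{le:key}, $f$ satisfies (P2), and $\val(C)=f(\tau(C))$ for every loop $C$. We know that $f(x,y,w)\le x$, and the loop over a one-letter alphabet gives $f(1,0,1)=1$. So (P1) holds. Moreover,
\begin{equation}\label{eq:rep}
\nu_A(E)=\bigvee_{\xi\in E}\bigl(\wt{\xi}\wedge f(\tau(\xi))\bigr)
\end{equation}
for all regular $E$. Indeed, for $E=uK(C,q)$ both sides equal $\wt{u}\wedge\val(C)$ by Lemma \ref{le:loops}(1), and the general case follows from Lemma \ref{le:loops}(2).

In (P3), the inequality $\ge$ follows from (P2). For the converse, let $\tau=(x,y,1)$ and $y<z<x$, and add a letter $c$ of weight $z$ to the alphabet of $C_\tau$. Every $\xi\in\theta^{-1}K_\tau$ has $\tau(\xi)\preceq\tau$. If $c$ recurs in $\xi$, then $\tau(\xi)\preceq(z,y,1)$. Otherwise $\xi$ is not $z$-rich, and $\tau(\xi)\preceq(x,z,1)$. Now (\ref{eq:add}) and (\ref{eq:rep}) give the inequality $\le$.

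Thus $f$ is a profile, and $Po_f$ is admissible by part (1). By (\ref{eq:rep}), $\mu$ and $Po_f$ induce the same functions $\nu_A$. Every structure has the form $M_Q$, so they agree on all regular events by Lemma \ref{le:words}(1). Finally, if $\mu=Po_g$ for a profile $g$, then $\val(C_\tau)=g(\tau)$ by Lemma \ref{le:loops}(1). Hence $g=f$.
\end{proof}

By (\ref{eq:f}), two admissible semantics that agree on the structures with at most three states are equal.

\subsection{Classical Kripke structures admit two path quantifiers}

For $\Lambda=\{0,1\}$, structures are finite Kripke structures without terminal states. A semantics with values in $\{0,1\}$ is then a path quantifier.

\begin{theorem}\label{th:two}
Let $\Lambda=\{0,1\}$, and let $\Pr_s$ be the path measure of any Markov chain whose graph is $M$. The admissible semantics are exactly the following, one for each $c\in[0,1]$:
\[
\mu^M_s(E)=\begin{cases}
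1,&\text{if }\Pr_s(E)>0,\\
c,&\text{if }\Pr_s(E)=0\text{ and }E\ne\emptyset,\\
0,&\text{if }E=\emptyset.
\end{cases}
\]
In particular, the only two-valued ones are nonemptiness and positive probability.
\end{theorem}

\begin{proof}
The only types are $(1,0,1)$, for $1$-rich paths, and $(1,1,1)$, for all others. A profile is an arbitrary choice of $c=f(1,1,1)$. It remains to recall why a regular $E$ contains a $1$-rich path iff $\Pr_s(E)>0$ (cf.\ \cite{St,VV06}).

Almost every path of a finite Markov chain is $1$-rich, which gives one direction. Conversely, let $\pi\in E$ be $1$-rich. The product of $M$ with a deterministic automaton for $E$ lumps onto $M$, and lifts from a given state are unique. By Lemma \ref{le:lift}, the lift of $\pi$ from the initial state is $1$-rich. So the states it visits infinitely often form a reachable bottom component. The paths whose lifts have the same set of recurring states all lie in $E$, and together they have positive probability.
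\end{proof}

\begin{remark}
Invariance under lumping alone would not give this dichotomy. Call a graph homomorphism $g:N\to M$ between classical structures \emph{half-onto} if $N$ has a 2-coloring in which every transition changes color, and $g$ maps the successors of each state $r$ of the first color onto the successors of $g(r)$. The projection from $M\times\mathbb{Z}_2$, where the second component counts steps, is an example. Give $E$ the value $1$ iff it contains the image of a $1$-rich path under a half-onto map.

Then (S1) is clear. For (S2), such images are closed under taking suffixes. They are also closed under prefixing a transition: add a new first state to $N$, and send its missing successors into a disjoint copy of $M\times\mathbb{Z}_2$. Invariance under a lumping $h$ follows in one direction by composing with $h$. In the other direction, form the product $\{(r,s)\mid g(r)=h(s)\}$. Its first projection is a lumping and its second is half-onto, so Lemma \ref{le:lift} applies.

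Now take a cycle with a single exit to an absorbing state. Staying on the cycle forever has value $0$ if the cycle has length one, and value $1$ if it has length two. So this quantifier differs from both of those in Theorem \ref{th:two}.
\end{remark}

\subsection{There are ten ordinal admissible semantics}

From now on, $\Lambda=[0,1]$. Possibility degrees are often meant to carry only an order. Call a semantics \emph{ordinal} if $\mu_s^{(S,g\circ P)}=g\circ\mu_s^{(S,P)}$ for every increasing bijection $g$ of $[0,1]$.

\begin{theorem}\label{th:ten}
There are exactly ten ordinal admissible semantics. Their profiles $f_1,\dots,f_{10}$ take the value $x$ on the types $(x,y,w)$ satisfying the condition below, and the value $0$ on all other types.
\[
\begin{array}{ll@{\qquad\qquad}ll}
f_1:&x=1\text{ and }y<1&f_5:&x=1\\
f_2:&y<x&f_6:&y<x\text{ or }x=1\\
f_3:&y\le x\text{ and }y<1&f_7:&y\le x\\
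f_4:&y<1&f_8:&y<1\text{ or }x=1\\[1ex]
f_9:&w=1&f_{10}:&\text{no condition}
\end{array}
\]
Among all admissible semantics, $Po_{f_1}$ is the least and $Po_{f_{10}}=Po$ is the greatest.
\end{theorem}

\begin{proof}
By (\ref{eq:f}) and the definition of $Po_f$, the semantics is ordinal iff $f(g\tau)=g(f(\tau))$ for all $g$ and $\tau$. The ten functions are distinct and have this property. They satisfy (P1), and they satisfy (P2) because each condition is upward closed. They satisfy (P3) because each condition holds either on all fair types or on exactly those fair types with $x=1$.

Conversely, let $Po_f$ be ordinal. The value $f(x,y,w)$ is fixed by every $g$ that fixes $x,y,w$. By (P1) it is therefore $0$, or $x$, or $y$ with $0<y<x$. In the last case $x<1$ by (\ref{eq:one}), and ordinality gives $f(x,z,1)=z>y$ for $y<z<x$, contrary to (P2). So $f$ equals $x$ on an upward closed union $U$ of orbits, and $0$ elsewhere.

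By (\ref{eq:one}), $U$ contains all $(1,y,1)$ with $y<1$. The remaining orbits are $\{(1,1,1)\}$ and the following, in all of which $x<1$:
\begin{gather*}
O_0:y=0,\qquad O_1:0<y<x,\qquad O_2:y=x,\qquad O_3:x<y<1,\\
O_4:y=w=1,\qquad O_5:x<w<1,\qquad O_6:w=x.
\end{gather*}
By (P2), $O_{i+1}\subseteq U$ implies $O_i\subseteq U$. Increasing $x$ shows that $O_5\subseteq U$ implies $O_6\subseteq U$, and that $O_4\subseteq U$ implies $(1,1,1)\in U$. If $O_0\subseteq U$, then (P3) gives $x=f(x,z,1)\vee z$ for $0<z<x<1$, so $O_1\subseteq U$.

Thus either no $O_i$ lies in $U$, or those that do are $O_0,\dots,O_j$ with $j\in\{1,2,3,4,6\}$. The type $(1,1,1)$ is optional in the first four of these six cases and forced in the last two. This gives the ten profiles. The last assertion follows from (\ref{eq:one}) and (P1).
\end{proof}

\section{The expressiveness of PoCTL under admissible semantics}

Let $\mathrm{PoCTL}_f$ be PoCTL interpreted by $Po_f$. Equivalence always refers to all finite labeled structures. As in \cite{LLM}, CTL is interpreted in the graph of all transitions. The \emph{depth} of a formula is the nesting depth of its operators $Po_J$. By Remark \ref{re:cyl}, the value of a next or (bounded) until formula is the greatest weight of a finite path witnessing it.

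\subsection{CTL is expressible exactly for positive profiles}

\begin{theorem}\label{th:ctl}
Let $f$ be a profile. Every CTL formula is equivalent to a $\mathrm{PoCTL}_f$ formula iff $f(\tau)>0$ for all $\tau\in T$.
\end{theorem}

\begin{proof}
If $f$ is positive, every path has positive value. So $\exists$ can be replaced by $Po_{>0}$ in the existential normal form of CTL, as in \cite{LLM}.

Otherwise $f(x,1,x)=0$ for some $x$, by (P2). Take states $r$ and $u_i$, for $i\in\{1,\dots,n,\infty\}$, with $a$ true exactly at the $u_i$. Let $P(u_i,r)=P(r,r)=1$, and let $P(u_i,u_j)=x$ if $j<i$ or $i=j=\infty$. Here and below, unspecified weights are $0$. The formula $\exists\square a$ holds at $u_\infty$ and fails at $u_n$.

We claim that a formula of depth $d<n$ has the same truth value at all $u_i$ with $i>d$. This is clear for $d=0$. Suppose that the arguments of a path formula are constant on the $u_i$ with $i\ge m$. A next formula then has constant value for $i\ge m+1$. For a (bounded) until formula, cut a witnessing path just before its last state $u_l$ with $l\ge m$. In the remaining suffix, $u_l$ can be replaced by any $u_i$ with $i\ge m$. The result is a witness that is no longer and weighs no less, so the value is constant for $i\ge m$. Finally, the only path avoiding $r$ is $u_\infty^\omega$, which has type $(x,1,x)$ and value $0$. Hence $\square\Psi$ has value $1$ at $u_i$ if both $u_i$ and $r$ satisfy $\Psi$, and value $0$ otherwise.

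The claim follows by induction. As $n$ is arbitrary, no formula is equivalent to $\exists\square a$.
\end{proof}

\subsection{Properties of repeated reachability}

Theorem 3.9 of \cite{LLM}, in the numbering of the arXiv version, asserts for $Po_f=Po$ that
\begin{equation}\label{eq:rr}
s\models Po_{=1}(\square Po_{=1}(\lozenge a))\quad\text{iff}\quad Po_f(s\models\square\lozenge a)=1.
\end{equation}
Theorem 3.10 there is the same assertion with $>0$ in place of $=1$.

\begin{proposition}\label{pr:rr}
For a profile $f$, the equivalence (\ref{eq:rr}) holds in all finite structures iff $f(1,1,1)<1$.
\end{proposition}

\begin{proof}
If $f(1,1,1)<1$, the paths of value $1$ are exactly the $1$-rich $1$-paths. Both sides then say that some $1$-path leads from $s$ to a bottom component of $TS_1(M)$ containing an $a$-state.

If $f(1,1,1)=1$, take transitions $s\to s$, $s\to t$, $t\to r$ and $r\to r$ of weight $1$, with $a$ true only at $t$. The path $s^\omega$ makes the left side true, but no path satisfies $\square\lozenge a$.
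\end{proof}

This three-state structure refutes both cited assertions for $Po$. We now determine when some formula expresses repeated reachability. An \emph{upper interval} is an interval $[c,1]$ with $0<c\le1$, or $(c,1]$ with $0\le c<1$, where $c$ is rational. In a fixed structure $Po_f$ takes finitely many values. So for an upper interval $J$, we have $Po_f(E)\in J$ iff some $\pi\in E$ has both $\wt{\pi}\in J$ and $f(\tau(\pi))\in J$.

\begin{theorem}\label{th:rr}
Let $f$ be a profile and $J$ an upper interval. The property $Po_f(s\models\square\lozenge a)\in J$ is expressible in $\mathrm{PoCTL}_f$ iff there are finitely many upper intervals $J_1,\dots,J_l$ such that, for all types,
\begin{equation}\label{eq:cuts}
f(x,y,w)\in J\quad\text{iff}\quad x\in J_i\text{ and }y\notin J_i\text{ for some }i.
\end{equation}
In that case it is expressed by
\[
\bigvee_{i=1}^lPo_J\bigl(\lozenge\neg Po_{J_i}(\lozenge\neg Po_{J_i}(\lozenge a))\bigr).
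\]
\end{theorem}

\begin{proof}
Assume (\ref{eq:cuts}). We follow the bottom-component argument for Markov chains \cite{BK}. Taking $y=0$ and using (P1) shows that $J_i\subseteq J$. Let $G_i$ be the graph of the transitions with weight in $J_i$. A path has $x\in J_i$ and $y\notin J_i$ iff it eventually stays in a bottom component of $G_i$, all of whose finite paths recur. So the property holds iff, for some $i$, a finite path with weight in $J$ leads from $s$ to a bottom component of $G_i$ containing an $a$-state. The formula $\neg Po_{J_i}(\lozenge\neg Po_{J_i}(\lozenge a))$ holds throughout such a component. Conversely, from any state satisfying it, such a component is reachable in $G_i$. This proves sufficiency.

Now let a formula $\Phi$ express the property.

\medskip
\emph{Step 1: no unfair type has its $f$-value in $J$.} Otherwise $f(x,x,1)\in J$ for some $x$, by (P2). Choose $n$ greater than the depth of $\Phi$, and put $\infty-1=\infty$. Take states $s_0$ and $s_i,t_i$, for $i\in\{1,\dots,n,\infty\}$, with $a$ true exactly at the $t_i$. Let
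\[
P(s_i,s_i)=1\ \ (i\ge0),\qquad P(s_i,t_j)=x\ \ (1\le j\le i),\qquad P(t_i,s_{i-1})=1.
\]
No path from $s_n$ satisfies $\square\lozenge a$. A path that alternates between $t_\infty$ and ever longer stays at $s_\infty$ has weight $x$ and type $(x,x,1)$. So $\Phi$ holds at $s_\infty$ and fails at $s_n$.

To obtain a contradiction, we show that a formula of depth $d<n$ is constant on $\{s_i\mid i>d\}$ and on $\{t_i\mid i>d\}$. This is clear for $d=0$. Suppose that the arguments of a path formula $\varphi$ are constant in this sense for $i\ge m$, where $1\le m\le n$. Call $s_i$ \emph{high} if $i\ge m$. We check that $\varphi$ has the same value at all high states.
\begin{itemize}
\item For a next formula this is immediate from the transitions.
\item For a (bounded) until formula, take the suffix of a witnessing path that starts at its last high state $s_i$. This suffix is $s_i$ alone, or begins with $s_it_j$ where $j\le m$, or equals $s_it_j$ where $j>m$. In the last case replace $t_j$ by $t_m$. Then $s_i$ can be replaced by any high state. The new witness is no longer and weighs no less.
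\item For $\square\Psi$, the value is $0$ if the high states violate $\Psi$. Suppose they satisfy it. If $x<1$, then $s_i^\omega$ is a $1$-rich $1$-path, and the value is $1$. If $x=1$, the $1$-rich paths are those reaching $s_0$, which is entered only through $t_1$. The value is then $1$ if $t_1$ and $s_0$ satisfy $\Psi$, and $f(1,1,1)$ otherwise.
\end{itemize}
The only successor of $t_i$ is $s_{i-1}$. By (S2), applied with the step bound decreased by one where there is one, $\varphi$ also has constant value on the $t_i$ with $i\ge m+1$. This completes the induction.

\medskip
\emph{Step 2.} Let $0=c_0<\dots<c_N=1$ list $0$, $1$ and the endpoints of the intervals in $\Phi$. We show that $f(x,y,1)\notin J$ whenever $c_j<y<x<c_{j+1}$. Let $M_{x,p}$ have states $s,t,r$, with $a$ true only at $t$, and
\begin{equation}\label{eq:three}
P(s,s)=P(t,s)=P(r,r)=1,\qquad P(s,t)=x,\qquad P(s,r)=p.
\end{equation}
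By induction, every state subformula of $\Phi$ holds at the same states of $M_{x,y}$ and $M_{x,x}$. Indeed, $\square\Psi$ has value $1$ if $\Psi$ holds along the unique $1$-path from the given state, and value $0$ otherwise. The values of the other path formulae change at most from $y$ to $x$, which no interval of $\Phi$ detects.

In $M_{x,x}$ every path satisfying $\square\lozenge a$ has an unfair type, so $\Phi$ fails at $s$ by Step 1. Hence $\Phi$ fails at $s$ in $M_{x,y}$. There, a path in which all finite paths within $\{s,t\}$ recur satisfies $\square\lozenge a$ and has value $f(x,y,1)$. So $f(x,y,1)\notin J$.

\medskip
\emph{Step 3.} Among the upper intervals $[c_j,1]$ and $(c_j,1]$, let $J_1,\dots,J_l$ be those intervals $J'$ such that $f(x,y,1)\in J$ for all $x\in J'$ and $y\notin J'$. The implication from right to left in (\ref{eq:cuts}) holds by this choice.

Let $f(x,y,w)\in J$. By Step 1, $y<x$ and $w=1$. Apply (\ref{eq:split}) with $W$ consisting of $x$, $y$, the $c_j$, and the midpoints of consecutive $c_j$. This replaces $[y,x]$ by a subinterval that contains at most one $c_j$, and only as an endpoint. An upper interval separating the new endpoints also separates the old ones, so we may assume that $[y,x]$ has this form. By Step 2, one of its endpoints is some $c_j$.

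If $x=c_j$, then (P3) and Step 2 give $f(c_j,z,1)\in J$ for all $z\in(y,x)$. By (P2), $[c_j,1]$ is one of the $J_i$. If $y=c_j$, we likewise get $f(z,c_j,1)\in J$ for all $z\in(y,x)$, and $(c_j,1]$ is one of the $J_i$. This proves (\ref{eq:cuts}).
\end{proof}

\begin{remark}
(1) Condition (\ref{eq:cuts}) excludes all unfair types. So under $Po$ repeated reachability is inexpressible for every upper interval. By Theorem \ref{th:ctl}, no admissible semantics lets PoCTL express both CTL and positive possibility of repeated reachability.

(2) Among the ten ordinal profiles, (\ref{eq:cuts}) holds for $J=\{1\}$ exactly for $f_1,\dots,f_4$. For every other upper interval it holds only for $f_1$.

(3) The profile equal to $x$ on fair types and $x/2$ on unfair types retains the embedding of CTL and also satisfies (\ref{eq:rr}).
\end{remark}

\section{PoCTL model checking under admissible semantics}

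By Remark \ref{re:cyl}, next and until formulae can be evaluated by max-min matrix products, as in \cite{LLM}. It remains to evaluate $\square$, and we treat repeated reachability at the same time.

Let $B,F\subseteq S$. For each weight $z$ of $M$, take the strongly connected components of $TS_z(M)$ restricted to $B$ that contain a transition and meet $F$. Let $\mathcal D$ be the set of all these subgraphs. For $D\in\mathcal D$, define $\tau(D)=(x,y,w)$ as for loops. Thus $x$ is the least weight in $D$, and $w$ is the greatest weight of a cycle in $D$. The number $y$ is the minimum, over the states $t$ of $D$, of the greatest weight of a finite path from $t$ that uses a transition outside $D$.

\begin{theorem}\label{th:mc}
For every profile $f$ and every finite structure,
\[
Po_f(s\models\square B\wedge\square\lozenge F)=\bigvee_{D\in\mathcal D}\bigl(Po(s\models B\sqcup D)\wedge f(\tau(D))\bigr).
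\]
If $f$ maps rational types to rationals and is computable on them in polynomial time, then $\mathrm{PoCTL}_f$ model checking on finite structures with rational weights takes polynomial time. This applies to all ten ordinal profiles.
\end{theorem}

\begin{proof}
Let $\pi$ be a path in the event, and let $z$ be its least recurring weight. A tail of $\pi$ lies in some $D\in\mathcal D$ of least weight $z$, and $\wt{\pi}\le Po(s\models B\sqcup D)$. Long factors of this tail contain cycles of $D$. If $\pi$ is $z'$-rich, its witness lies in $D$, and no $z'$-path from the witness uses a transition outside $D$. Hence $\tau(\pi)\preceq\tau(D)$, which proves $\le$.

Conversely, reach $D$ through $B$ by a finite path of greatest weight, and then traverse every finite path of $D$ infinitely often. The resulting path has type $\tau(D)$. By (P1), its value is $Po(s\models B\sqcup D)\wedge f(\tau(D))$.

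There are at most $|S|^3$ subgraphs in $\mathcal D$, and all the quantities involved are found by reachability computations in the graphs $TS_z(M)$. Taking $F=S$ evaluates $\square B$. Step bounds larger than $|S|$ may be replaced by $|S|$. So the usual bottom-up evaluation of a formula takes polynomial time.
\end{proof}

\section{An illustrative example}

Consider the treatment model of \cite{LL,LLM}. Its states $s_1,s_2,s_3$ describe an animal in poor, fair and excellent condition, and
\[
P=\begin{pmatrix}0.2&1&1\\0.2&0.5&1\\0.5&1&0.5\end{pmatrix}.
\]

(1) For the event that the animal never reaches excellent condition, take $B=\{s_1,s_2\}$ and $F=S$. Then $\mathcal D$ consists of the full graph on $B$, of type $(0.2,1,0.5)$, and the self-loop at $s_2$, of type $(0.5,1,0.5)$. Both are reached from $s_1$ with possibility $1$. Therefore
\[
Po_f(s_1\models\square\neg s_3)=f(0.5,1,0.5).
\]
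For $Po$ this is the value $0.5$ found in \cite{LLM}. The other nine ordinal semantics give $0$.

(2) For the event of infinitely many relapses, take $B=S$ and $F=\{s_1\}$. The members of $\mathcal D$ are $TS_{0.2}(M)$ and $TS_{0.5}(M)$. By (P3),
\[
Po_f(s_1\models\square\lozenge s_1)=f(0.2,0,1)\vee f(0.5,0.2,1)=f(0.5,0,1).
\]
This is $0$ for $f_1$ and $f_5$, and $0.5$ for the other eight ordinal profiles.

(3) Further differences appear when an irreversible event is present. In the structure (\ref{eq:three}), read $s$ as health, $t$ as a curable relapse of possibility $x<1$, and $r$ as death, of possibility $p$. Then $Po_f(s\models\square\lozenge t)=f(x,p,1)$. Under $f_2$, endless relapses are possible iff death is less plausible than a relapse. Under $f_3$, they are possible iff death is at most as plausible as a relapse. Under $f_4$, they are possible iff death is not fully plausible. Under $f_9$ and $f_{10}$ they are always possible.

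\section{Conclusion}

We have classified the countably maxitive Markov semantics of regular events on finite possibilistic Kripke structures that are invariant under lumping and sampling. The measure used so far is the greatest of them, and one of ten that are ordinal. Without weights, the only two-valued semantics in the class are nonemptiness and positive probability. The profile of a semantics determines whether PoCTL contains CTL and whether it expresses repeated reachability.

The following questions are left open.
\begin{itemize}
\item Invariance under lumping alone admits further path quantifiers. We have no description of all of them.
\item The proof of Theorem \ref{th:main} uses countable maxitivity and finiteness of the structures. Finitely maxitive semantics, and Borel events on countable structures, need other arguments.
\item Satisfiability and axiomatization are known for $Po$ on finite structures \cite{Li25}. The same problems can be posed for the other nine ordinal semantics.
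\end{itemize}

\begin{thebibliography}{99}

\bibitem{AFK} K.R. Apt, N. Francez, S. Katz, \emph{Appraising fairness in languages for distributed programming}, Distributed Computing, 2 (1988) 226--241.

\bibitem{BK} C. Baier, J.-P. Katoen, \emph{Principles of Model Checking}, MIT Press, 2008.

\bibitem{CCK} Y. Cao, G. Chen, E.E. Kerre, \emph{Bisimulations for fuzzy-transition systems}, IEEE Transactions on Fuzzy Systems, 19 (2011) 540--552.

\bibitem{EH} E.A. Emerson, J.Y. Halpern, \emph{``Sometimes'' and ``not never'' revisited: on branching versus linear time temporal logic}, Journal of the ACM, 33 (1986) 151--178.

\bibitem{GH} R. van Glabbeek, P. H\"ofner, \emph{Progress, justness, and fairness}, ACM Computing Surveys, 52(4) (2019). arXiv:1810.07414.

\bibitem{JCK1} H.J. Janssen, G. de Cooman, E.E. Kerre, \emph{A Daniell--Kolmogorov theorem for supremum preserving upper probabilities}, Fuzzy Sets and Systems, 102 (1999) 429--444.

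\bibitem{JCK2} H.J. Janssen, G. de Cooman, E.E. Kerre, \emph{Coherent models for discrete possibilistic systems}, Proceedings of ISIPTA '99, Ghent, 1999.

\bibitem{Li25} Y. Li, \emph{Possibilistic computation tree logic over finitely-valued Kripke structures: decidability and complete axiomatization}, arXiv:2510.23075.

\bibitem{LL} Y. Li, L. Li, \emph{Model checking of linear-time properties based on possibility measure}, IEEE Transactions on Fuzzy Systems, 21 (2013) 842--854.

\bibitem{LLM} Y. Li, Y. Li, Z. Ma, \emph{Computation tree logic model checking based on possibility measures}, arXiv:1401.4658.

\bibitem{LM} Y. Li, Z. Ma, \emph{Quantitative computation tree logic model checking based on generalized possibility measures}, arXiv:1409.6466.

\bibitem{McN} R. McNaughton, \emph{Testing and generating infinite sequences by a finite automaton}, Information and Control, 9 (1966) 521--530.

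\bibitem{St} L. Staiger, \emph{Rich $\omega$-words and monadic second-order arithmetic}, Proceedings of CSL '97, Lecture Notes in Computer Science, 1414 (1998) 478--490.

\bibitem{VV06} D. Varacca, H. V\"olzer, \emph{Temporal logics and model checking for fairly correct systems}, Proceedings of LICS 2006, 389--398.

\bibitem{VV12} H. V\"olzer, D. Varacca, \emph{Defining fairness in reactive and concurrent systems}, Journal of the ACM, 59(3) (2012).

\bibitem{XLL} Y. Xue, H. Lei, Y. Li, \emph{Computation tree logic based on possibility measure} (in Chinese), Computer Engineering and Science, 33(9) (2011) 70--75.

\end{thebibliography}
\end{document}
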